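# Risk Comparisons for Adaptive Stepsizes: Line Search Forfeits the Dominance of Gradient Descent over Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) proved that early-stopped *gradient descent* (GD) with a small constant stepsize *dominates* ridge regression: on every well-specified problem in their class, its excess risk is at most a constant times that of ridge. We study how far this extends to stepsizes chosen from the data.

We obtain three results. First, *no local stepsize rule dominates ridge*. This covers exact and inexact line search, the Polyak and Barzilai–Borwein steps, and every rule that keeps pace with the curvature seen in the last $o(\log n)$ iterations. For example, there are Gaussian problems on which every sequence of Wolfe steps, stopped at any time, is worse than ridge by a factor $n^{1/7}$. Second, we determine the worst-case price of exact line search. It is $\Theta(n^{1/2})$ relative to ridge and $\Theta((n/\log n)^{2/3})$ relative to small-stepsize GD, and no rule with sufficient decrease pays more. Finally, when the covariance spectrum decays fast and continuously, every rule with sufficient decrease is within a constant factor of both.

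## 1 Introduction

Early stopping is an effective regularizer. In random-design linear regression, Wu et al. (2026) showed that GD is never worse than ridge regression by more than a constant factor, and is sometimes polynomially better. Kim et al. (2026) then found the risk of GD up to constants and compared all monotone spectral filters.

These results concern estimators that are linear in the responses. In particular, the GD stepsize is set by the *largest* curvature of the training loss. Standard optimization methods instead use the curvature along the *current* gradient, through a line search or a similar device. This removes a tuning parameter and often permits much longer steps. Does the dominance over ridge survive?

We show that it does not, and we measure the loss. Table 1 gives an overview.

**Table 1.** Worst-case risk ratios over well-specified problems with sample size $n$. All methods are optimally stopped or tuned. Local and descent rules are defined in Section 2.

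| stepsize | ratio to ridge | ratio to small-stepsize GD |
|---|---|---|
| small constant (Wu et al., 2026) | $O(1)$ | – |
| any Wolfe steps, backtracking, Polyak | $\Omega(n^{1/7})$ | $\Omega(n^{1/7})$ |
| any local rule of order $J$ and memory $M$ | $\Omega(n^{1/(J+4M+2)})$ | $\Omega(n^{1/(J+4M+2)})$ |
| exact line search | $\Theta(n^{1/2})$ | $\Theta((n/\log n)^{2/3})$ |
| any descent rule | $O(n^{1/2})$ | $O((n/\log n)^{2/3})$ |
| any descent rule, fast continuous decay | $O(1)$ | $O(1)$ |

**Contributions.** We first show that **no local stepsize rule dominates ridge**. The lower bound holds simultaneously for all admissible stepsize sequences. It therefore applies even if someone who knows the true parameter chooses the steps and the stopping time. On our instances, no iterate improves on the zero predictor by more than a constant factor, whereas ridge and GD improve on it polynomially.

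Second, we find **the exact worst-case price of line search**. Take the noise variance to be one. If a rule with sufficient decrease has risk $\delta$, then ridge has risk $\Omega(\delta^2)$ and GD has risk $\Omega(\delta^3\log^2(1/\delta))$. Exact line search attains both bounds. On another problem it beats GD and ridge by a factor $n$, so it is incomparable with each.

Third, we show that **line search is safe for fast, continuously decaying spectra**. This is the condition under which Wu et al. (2026) proved that GD dominates online SGD. The second and third results rest on an instance-wise upper bound that allows the stepsizes to depend arbitrarily on the responses, subject to sufficient decrease.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $\sigma_x,b,\nu,J$ introduced below. The sample size $n$ exceeds such a constant. We write $\|v\|_A^2=v^\top Av$ and $A+\lambda$ for $A+\lambda I$. Inverses of singular matrices are pseudoinverses. The spectral measure of a vector $v$ for a matrix $A$ is the measure $\mu$ with $\int f\,d\mu=v^\top f(A)v$.

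## 2 Preliminaries

**Linear regression.** The covariate $x$ lies in a separable Hilbert space. Its covariance $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ has positive, non-increasing entries and finite trace. The excess risk of $w$ is $\mathcal E(w)=\|w-w^*\|_\Sigma^2$. From $n$ independent observations $(X,y)$ we form
$$\hat\Sigma=X^\top X/n,\qquad G=XX^\top/n,\qquad h=X^\top y/n.$$
Let $Z_i\in\mathbb R^n$ be the $i$-th column of $X\Sigma^{-1/2}$. We use the problem class of Wu et al. (2026), for fixed $b,\sigma_x\ge1$.

**Assumption 1 (the class $\mathbb L_b$).** The entries of $\Sigma^{-1/2}x$ are independent, symmetric and $\sigma_x^2$-subgaussian. Moreover,
$$\mathbb E[y\mid x]=x^\top w^*,\qquad \operatorname{Var}(y\mid x)=\sigma^2,\qquad \|w^*\|^2_\Sigma\le b\sigma^2.$$

We rescale $y$ so that $\sigma=1$ unless stated otherwise. The effective dimensions of orders one and two at time $t$ are
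$$D_1(t)=\sum_i\min\{1,t\lambda_i\},\qquad D_2(t)=\sum_i\min\{1,t\lambda_i\}^2.$$

**Algorithms.** The two baselines have the form $Q_t(\hat\Sigma)h$, where $Q_t(s)=(1-\psi_t(s))/s$.

- **Ridge regression** with penalty $1/t$ has $\psi_t(s)=1/(1+ts)$.
- **GD** is taken in its small-stepsize limit, so $\psi_t(s)=e^{-ts}$.

Write $R(t)$ for the expected excess risk of either baseline. Its infimum over $t\ge0$ is $R_{\rm ridge}$ or $R_{\rm GD}$, respectively.

GD with **adaptive stepsizes** is the iteration
$$w_0=0,\qquad w_{k+1}=w_k+\eta_kg_k,\qquad g_k=h-\hat\Sigma w_k,$$
which halts if $g_k=0$. A *rule* $\mathcal A$ is any measurable choice of the steps $\eta_k>0$. It may depend on the sample and on the problem. We grant it the best stopping time:
$$R_{\mathcal A}=\mathbb E\inf_{k\ge0}\mathcal E(w_k).$$

For an integer $J\ge1$, the curvature of order $J$ along the gradient is
$$c_k^{(J)}=\frac{g_k^\top\hat\Sigma^Jg_k}{g_k^\top\hat\Sigma^{J-1}g_k},\qquad c_k=c_k^{(1)}.$$
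It is non-decreasing in $J$. It lies between $s_{\min}$, the smallest positive eigenvalue of $\hat\Sigma$, and $\|\hat\Sigma\|$. Fix $\nu\in(0,1]$.

**Definition 1 (local steps).** A stepsize sequence is *local*, with order $J$ and memory $M$, if for every $k$,
$$\min\bigg\{\frac{\nu}{\max_{k-M<i\le k,\ i\ge0}c_i^{(J)}},\ \frac5{\|\hat\Sigma\|}\bigg\}\le\eta_k\le\frac{2-\nu}{s_{\min}}.$$

The lower limit says that the step is not much shorter than the recent curvature suggests. The upper limit is weak, since a step above $2/s_{\min}$ expands every direction in the row space of $X$.

**Definition 2 (descent rules).** A *descent rule* has $\eta_kc_k\le2-\nu$ for every $k$, and $\sum_k\eta_k=\infty$ unless it halts.

The inequality $\eta_kc_k\le2-\nu$ is Armijo's sufficient-decrease condition for the loss $\|Xw-y\|^2/(2n)$. The inequality $\eta_kc_k\ge\nu$ is Wolfe's curvature condition (Nocedal and Wright, 2006). For suitable $\nu$ we have the following examples.

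- *Exact line search* (LS) takes $\eta_k=1/c_k$. It is a descent rule and is local with $J=M=1$. So are its shrunken version $\nu/c_k$, every choice of Wolfe steps, and Armijo backtracking from any trial step of at least $5/\|\hat\Sigma\|$.
- The Polyak step $g_k^\top\hat\Sigma^{-1}g_k/(2\|g_k\|^2)$ is local with $J=M=1$.
- The steps $1/c_{k-1}$ and $1/c^{(2)}_{k-1}$ of Barzilai and Borwein (1988), started with an exact line search, are local with $J=M=2$.

### 2.1 Known bounds

The first proposition is due to Tsigler and Bartlett (2023), in the form given by Wu et al. (2026, Proposition 2.1).

**Proposition 2.1 (ridge).** There are constants $c_0,c_2,c_3\ge1$ for which the following holds. For $\lambda\ge0$, let
$$k^*=\min\Big\{k:\lambda+\tfrac1n\textstyle\sum_{i>k}\lambda_i\ge c_2\lambda_{k+1}\Big\},\qquad\tilde\lambda=\lambda+\tfrac1n\sum_{i>k^*}\lambda_i.$$
If $k^*\le n/c_3$, then with probability at least $1-e^{-n/c_0}$, ridge with penalty $\lambda$ satisfies
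$$\mathbb E[\mathcal E\mid X]\lesssim\tilde\lambda^2\sum_{i\le k^*}\frac{w_i^{*2}}{\lambda_i}+\sum_{i>k^*}\lambda_iw_i^{*2}+\frac1n\Big(k^*+\sum_{i>k^*}\frac{\lambda_i^2}{\tilde\lambda^2}\Big).$$

**Proposition 2.2 (concentration).** For a constant $C$:

1. The singular values of an $N\times m$ standard Gaussian matrix with $N\ge m$ are within $\sqrt m+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35).
2. For a fixed index set $I$, with probability at least $1-2e^{-n/C}$ (Bartlett et al., 2020, Lemma 9),
$$\textstyle\lambda_{\min}\big(\sum_{i\in I}\lambda_iZ_iZ_i^\top\big)\ge\frac1C\sum_{i\in I}\lambda_i-Cn\max_{i\in I}\lambda_i.$$
3. If $D_1(1/\lambda)\le n/C$, then $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$ with probability at least $1-e^{-n/C}$. This is Theorem 9 of Koltchinskii and Lounici (2017), applied to $(\Sigma+\lambda)^{-1/2}x$.

## 3 No local stepsize rule dominates ridge regression

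Our main lower bound is the following. Its proof is in Appendix B.

**Theorem 3.1 (a lower bound for all local rules).** Fix $\nu$ and $J$, and let $1\le M=o(\log n)$. Put
$$\Gamma=n^{1/(J+4M+2)},\qquad\delta=\Gamma^2/n.$$
There is a sequence of Gaussian problems in $\mathbb L_1$ with $\|w^*\|_\Sigma^2=\delta$ such that:

- $R_{\rm ridge}\lesssim\delta/\Gamma$ and $R_{\rm GD}\lesssim\delta/\Gamma$;
- with probability tending to one, *every* local stepsize sequence of order $J$ and memory $M$ has $\inf_k\mathcal E(w_k)\gtrsim\delta$.

The gap $\Gamma$ is polynomial for any fixed memory, and unbounded for any memory $o(\log n)$.

**The mechanism.** The covariance has a *head* of eigenvalues in $[1,2]$, which carries the signal, and a long flat *tail*. When the head error is small, the gradient consists mostly of label noise in the tail. The measured curvature is then small, so a local rule takes a step that is unstable for the whole head. Fitting the noise would remove this effect, but costs as much as the signal is worth.

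One possibility remains. A rule could let the head error grow, concentrate it on one eigenvector, and cancel it in a single step. The next lemma, a Schur-type inequality, prevents this when the head has many distinct eigenvalues. For a polynomial $f$, let
$$\|f\|_*^2=\frac1\pi\int_0^\pi f(\cos\theta)^2\,d\theta.$$

**Lemma 3.2 (one step cannot cancel much).** If $\deg f\le k$, then for every real $x_0$,
$$\|(x-x_0)f\|_*\ge\frac{\|f\|_*}{8(k+1)^2},\qquad\sup_{[-1,1]}|f|\le\sqrt{2k+1}\,\|f\|_*.$$

*Proof.* The polynomial $F(\omega)=\omega^kf((\omega+\omega^{-1})/2)$ has $2k+1$ coefficients, whose Euclidean norm is $\|f\|_*$. Cauchy–Schwarz gives the second claim.

For the first, we may assume $x_0=\cos\theta_0$, since moving $x_0$ outside $[-1,1]$ only increases $|x-x_0|$. Let $F$ be any polynomial with $N$ coefficients, let $|u|=1$, and put $S=(1-u\omega)F$. Then $F_j=\sum_{i\le j}u^{j-i}S_i$, so $\|F\|_2\le N\|S\|_2$. Apply this with $N=2k+1$ and then with $N=2k+2$, using
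$$|\cos\theta-\cos\theta_0|=\tfrac12\,|1-e^{i(\theta+\theta_0)}|\,|1-e^{i(\theta-\theta_0)}|.\qquad\square$$

**Comparison with Wu et al. (2026).** Their stepsize is at most $1/\|\hat\Sigma\|$, however flat the loss looks along the gradient. It is therefore not local. Theorem 3.1 shows that such caution is necessary: within the upper limit of Definition 1, a rule that dominates ridge must sometimes take a step far shorter than all recent curvature information suggests.

## 4 Line search versus small-stepsize GD

We now determine how large the loss can be, and give a condition under which it disappears.

### 4.1 Exact line search is incomparable with GD and ridge

The next two theorems are proved in Appendix C.

**Theorem 4.1 (hard examples for exact line search).** Let $\delta\to0$ and $n\delta\to\infty$. There are Gaussian problems in $\mathbb L_1$ with
$$R_{\rm LS}\gtrsim\delta,\qquad R_{\rm ridge}\lesssim\delta^2+\frac1n,\qquad R_{\rm GD}\lesssim\delta^3\log^2\frac1\delta+\frac1n.$$
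There are also Gaussian problems with $\|w^*\|_\Sigma=\sigma=1$ on which $R_{\rm LS}\gtrsim n^{-2/3}$ and $R_{\rm ridge}\lesssim1/n$.

**Theorem 4.2 (a hard example for GD and ridge).** Consider the Gaussian problem with
$$\Sigma=\operatorname{diag}\big(1,\tfrac1{2n}I_{n^2}\big),\qquad w^*=e_1,\qquad\sigma^2=3.$$
Then $R_{\rm LS}\lesssim1/n$, while $R_{\rm GD}\gtrsim1$ and $R_{\rm ridge}\gtrsim1$.

In Theorem 4.2, the noise level is chosen so that the overshoot of the first step cancels the shrinkage caused by the tail.

### 4.2 The worst-case price of line search

**An upper bound for descent rules.** The next theorem is proved in Appendix D.

**Theorem 4.3 (an upper bound for descent rules).** For every descent rule $\mathcal A$, every problem in $\mathbb L_b$, and all $0<\tau\le t$,
$$R_{\mathcal A}\lesssim\|e^{-t\Sigma}w^*\|_\Sigma^2+\sum_{i:\tau\lambda_i<1}\lambda_iw_i^{*2}+\frac{D_1(\tau)+D_2(t)}n.$$

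For $\tau=t$, this is the familiar bias–variance bound with $D_1$ in place of $D_2$. Separating the two times gives the sharp logarithmic factor below. Outside an event of probability $e^{-\Omega(n)}$, the stopping index in the proof is computed from the run and two scalar hyperparameters.

We compare this bound with the following lemma, proved in Appendix E.

**Lemma 4.4 (lower bounds for the baselines).** There is a constant $c_1>0$ such that the following hold for either baseline, every $t\ge0$, and every descent rule $\mathcal A$.

- (a) $R(t)\ge\|\psi_t(\Sigma)w^*\|_\Sigma^2\ge\|e^{-t\Sigma}w^*\|_\Sigma^2$.
- (b) If $u\le t$ and $D_1(u)\le n/4$, then $R(t)\gtrsim D_2(u)/n$.
- (c) If $D_1(u)\ge n/8$ and $D_2(u)\le c_1n$, then $R_{\mathcal A}\lesssim R(t)+D_2(u)/n$.
- (d) If $t\lambda_1<1$ or $D_1(t)>n/4$, then $R_{\mathcal A}\lesssim R(t)$.

**Theorem 4.5 (the worst case).** For every descent rule $\mathcal A$ and every problem in $\mathbb L_b$,
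$$R_{\rm ridge}\gtrsim R_{\mathcal A}^2,\qquad R_{\rm GD}\gtrsim R_{\mathcal A}^3\log^2(e+1/R_{\mathcal A}),$$
and
$$R_{\mathcal A}\lesssim n^{1/2}R_{\rm ridge},\qquad R_{\mathcal A}\lesssim(n/\log n)^{2/3}R_{\rm GD}.$$
Exact line search attains all four bounds up to constants.

*Proof.* Put $\delta=R_{\mathcal A}/C_*$ for a large constant $C_*$. Since $R_{\mathcal A}\le\mathcal E(0)\le b$, the number $\delta$ is small. Fix a baseline and a time $t$. For the first two claims we may assume $\delta>0$ and $R(t)\le\delta$. The hidden constants in the next three steps do not depend on $C_*$, so a conclusion $R_{\mathcal A}\lesssim\delta$ is a contradiction.

*Choice of scale.* If $\operatorname{rank}\Sigma\le\delta n$, then Theorem 4.3 with $\tau=t\to\infty$ gives $R_{\mathcal A}\lesssim\delta$. So the rank is larger, and some $\tau$ has $D_1(\tau)=\delta n$. Let $u=\tau/(4\delta)$. Then $D_1(u)\le n/4$ and
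$$D_1(u)\ge\frac u\tau\Big(D_1(\tau)-\#\{i:u\lambda_i>1\}\Big)\ge\frac{\delta n-D_2(u)}{4\delta}.$$

*Variance.* If $D_2(u)\le\delta n/2$, then $D_1(u)\ge n/8$, and Lemma 4.4(c) gives $R_{\mathcal A}\lesssim\delta$. Hence $D_2(u)>\delta n/2$. If $t\ge u$, part (b) gives $R(t)\gtrsim\delta$, which suffices. Otherwise put $x=t/\tau$. Part (b) gives
$$R(t)\gtrsim\frac{D_2(t)}n\ge\Big(\frac tu\Big)^2\frac{D_2(u)}n\gtrsim\delta^3x^2.$$

*Bias.* Apply Theorem 4.3 with times $\tau$ and $\max\{t,\tau\}$. By (a), (b) and $R(t)\le\delta$, all terms but the second are $\lesssim\delta$. So $\sum_{\tau\lambda_i<1}\lambda_iw_i^{*2}\ge\delta$, and (a) yields $R(t)\ge\delta\,\psi_t(1/\tau)^2$.

Combining the two bounds,
$$R(t)\gtrsim\begin{cases}\delta(1+x)^{-2}+\delta^3x^2\gtrsim\delta^2&\text{for ridge},\\ \delta e^{-2x}+\delta^3x^2\gtrsim\delta^3\log^2(1/\delta)&\text{for GD}.\end{cases}$$

For the ratios, (b) and (d) show that either $R_{\mathcal A}\lesssim R(t)$ or $R(t)\gtrsim1/n$. In the latter case, $R_{\mathcal A}/R(t)$ is at most a constant times
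$$\min\{n\delta,\ \delta^{-1}\}\le n^{1/2}\qquad\text{or}\qquad\min\{n\delta,\ \delta^{-2}\log^{-2}(1/\delta)\}\lesssim(n/\log n)^{2/3},$$
respectively. Sharpness follows from Theorem 4.1 with $\delta=n^{-1/2}$ and with $\delta=(n\log^2n)^{-1/3}$. $\square$

### 4.3 Line search is no worse than GD in a subclass

**Assumption 2 (fast, continuous decay; Wu et al., 2026).** For every $0<\mu<\lambda_1$,
$$\textstyle\sum_{\lambda_i\le\mu}\lambda_i\le\sigma_\lambda\,\mu\,\#\{i:\lambda_i>\mu\}.$$

**Theorem 4.6.** Under Assumptions 1 and 2, every descent rule satisfies
$$R_{\mathcal A}\lesssim(1+\sigma_\lambda)\min\{R_{\rm GD},R_{\rm ridge}\}.$$

*Proof.* By Lemma 4.4(d), we may assume $t\lambda_1\ge1$ and $D_1(t)\le n/4$. Letting $\mu\uparrow1/t$ in Assumption 2 gives $D_1(t)\le(1+\sigma_\lambda)D_2(t)$. Apply Theorem 4.3 with $\tau=t$. Its second term is at most $e^2$ times its first. Lemma 4.4(a) and (b) finish the proof. $\square$

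Under the capacity and source conditions $\lambda_i\lesssim i^{-a}$ and $\|\Sigma^{-r}w^*\|_\Sigma\lesssim1$, Theorem 4.3 gives $R_{\mathcal A}=O(t^{-2r}+t^{1/a}/n)$. So every descent rule attains the minimax rate $n^{-2ar/(1+2ar)}$ for all $a>1$ and $r\ge0$. These rates do not detect the losses in Theorems 3.1 and 4.1.

## 5 Additional related works

**Statistical dominance.** Ali et al. (2019) compared gradient flow with ridge in fixed design and under isotropic priors. The instance-wise theory for random design is due to Wu et al. (2026) and Kim et al. (2026). Cheng (2026) characterizes the risk of analytic spectral filters. The filters in these works do not depend on the responses.

Our spiked covariances follow the construction with which Wu et al. (2026) separated GD from SGD. That overshooting can correct shrinkage by the tail is known for negative ridge (Tsigler and Bartlett, 2023) and for large learning rates (Ranade and Sahai, 2026).

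**Nonlinear iterations.** The closest comparison for a response-dependent method is that of Hucker et al. (2025). They bound the in-sample risk of conjugate gradients by that of gradient flow, with a constant depending on the sample spectrum. An order-one effective dimension also appears in their bound. Their analysis builds on an inequality of Nemirovskii (1986) for orthogonal polynomials, which suggested our inequality (D.1). The proof of (D.1) differs, because descent rules have no such orthogonality.

**Greedy steps.** The zigzag of exact line search, and the monotone quantity used in Appendix C, go back to Akaike (1959). In boosting, Friedman (2001) observed that shrinking the line-search step improves prediction, and Zhang and Yu (2005) proved consistency with restricted steps. For least-squares GD, Theorem 3.1 shows that no constant shrinkage factor restores dominance over ridge.

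## 6 Concluding remarks

The dominance of GD over ridge depends on steps that respect the global curvature. Every local rule loses it, and exact line search loses as much as any descent rule can.

**The best local rule.** The worst-case ratio to ridge for the best choice of Wolfe steps lies between $n^{1/7}$ and $n^{1/2}$. We do not know the exponent. The instances in Theorem 3.1 also have a vanishing signal-to-noise ratio. At a constant ratio, we have proved a separation only for exact line search.

**Averaging and momentum.** Our lower bounds concern individual iterates of GD. They do not cover averages of iterates, or line search along other directions.

## References

- Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11.
- Ali, A., Kolter, J. Z., and Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares. *AISTATS*.
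- Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.
- Barzilai, J. and Borwein, J. M. (1988). Two-point step size gradient methods. *IMA J. Numer. Anal.* 8.
- Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Hucker, L., Reiß, M., and Stark, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.
- Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* 26.
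- Nocedal, J. and Wright, S. J. (2006). *Numerical Optimization*. Springer.
- Ranade, G. and Sahai, A. (2026). The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
- Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *JMLR* 24.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Wu, J., Bartlett, P. L., Kakade, S. M., Lee, J. D., and Yu, B. (2026). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. *COLT*. arXiv:2509.17251.
- Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Ann. Statist.* 33.

## A A family of spiked problems

Let an integer $K\ge1$ and numbers $\varepsilon\ge1/n$ and $0<\delta\le\gamma\le1$ depend on $n$, with
$$\varepsilon\to0,\qquad\delta\to0,\qquad K/(n\delta)\to0,\qquad\varepsilon^2\gamma/\delta\to0.\tag{A.1}$$
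For $j\le K$, let $x_j=\cos\frac{(2j-1)\pi}{2K}$ be the Chebyshev nodes, and put $\lambda_j=(3+x_j)/2$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and $d=\lceil n/\delta\rceil$. We consider the Gaussian problem with unit noise and
$$\Sigma=\operatorname{diag}\Big(\Lambda,\frac{\varepsilon n}dI_d\Big),\qquad w^*=(\Lambda^{-1/2}\beta,0),\qquad\beta=\sqrt{\gamma/K}\,(1,\dots,1)^\top.$$

Write $U=X/\sqrt n=[W\Lambda^{1/2},\sqrt\varepsilon\,Y]$. Here $W$ is $n\times K$ with $\mathcal N(0,1/n)$ entries, and $Y$ is $n\times d$ with $\mathcal N(0,1/d)$ entries. Then
$$G=W\Lambda W^\top+B,\qquad B=\varepsilon YY^\top,\qquad z:=y/\sqrt n=W\beta+\xi,$$
where $\xi\sim\mathcal N(0,I/n)$ is independent of $X$. For every $\alpha\in\mathbb R^n$,
$$\mathcal E(U^\top\alpha)=\|\Lambda W^\top\alpha-\beta\|^2+\frac{\varepsilon^2n}d\|Y^\top\alpha\|^2.\tag{A.2}$$

**Lemma A.1 (the baselines).** If $\gamma=\delta$, then
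$$R_{\rm ridge}\lesssim\delta\varepsilon+K/n,\qquad R_{\rm GD}\lesssim\delta\varepsilon^2\log^2(1/\varepsilon)+K/n.$$

*Proof.* Given any $X$, either baseline has risk at most $\lambda_1\|w^*\|^2+t\operatorname{tr}(\Sigma)/n$. For $t\lesssim\sqrt n$, events of probability $e^{-\Omega(n)}$ therefore contribute $O(1/n)$. By Proposition 2.2 we may assume $\|W\|,\|Y\|\le2$ and $W^\top W\succeq I/2$. In particular, $\|B\|\le4\varepsilon$.

The estimator is $U^\top\alpha$ with $\alpha=Q_t(G)z$. Since $0\le Q_t\le t$, the second term of (A.2) has conditional mean $\lesssim\delta\varepsilon^2t^2$.

On positive semidefinite matrices, $\psi_t$ is $t$-Lipschitz and $Q_t$ is $t^2$-Lipschitz in operator norm. This follows from Duhamel's formula for GD and from the resolvent identity for ridge. The matrix $W\Lambda W^\top$ is at least $1/2$ on the range of $W$. Hence
$$\|\psi_t(G)W\|\lesssim\psi_t(1/2)+\varepsilon t,\qquad\|Q_t(G)W\|\lesssim1+\varepsilon t^2.$$

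The first term of (A.2) is $\|e+\Lambda W^\top Q_t(G)\xi\|^2$, where $e=\Lambda W^\top Q_t(G)W\beta-\beta$. This vector satisfies
$$We=-\psi_t(G)W\beta-BQ_t(G)W\beta.$$
Therefore
$$R(t)\lesssim\delta\,\psi_t(1/2)^2+\delta\varepsilon^2t^2+(1+\varepsilon t^2)^2K/n.$$
Take $t=\varepsilon^{-1/2}$ for ridge and $t=2\log(1/\varepsilon)$ for GD. $\square$

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $G$, and let $\Pi$ project onto its top $K$ eigenvectors. For any stepsizes, $w_k=U^\top\alpha_k$ for some $\alpha_k$. The residual $r_k=z-G\alpha_k$ satisfies
$$r_k=p_k(G)z,\qquad p_k(s)=\prod_{i<k}(1-\eta_is),\qquad g_k=U^\top r_k.$$
Define $H_k=\|\Pi r_k\|^2$ and $L_k=\|(I-\Pi)r_k\|^2$.

**Lemma A.2 (from residuals to risk).** With probability tending to one, the following hold uniformly over all stepsizes and all $k$.

1. $s_j=\lambda_j+o(1)$ for $j\le K$, and $s_j=(1+o(1))\varepsilon$ for $j>K$.
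2. $H_0=(1+o(1))\gamma$ and $L_0=1+o(1)$.
3. If $L_k\le1/4$, then $\mathcal E(w_k)\gtrsim\delta$.
4. $\sqrt{H_k}\lesssim\sqrt{\mathcal E(w_k)}+o(\sqrt\delta)$.

*Proof.* Use Proposition 2.2, the identity $\mathbb E\|\Pi\xi\|^2=K/n$, and (A.1). With probability tending to one,
$$\|W^\top W-I\|=o(1),\quad\|B-\varepsilon\|\lesssim\varepsilon\sqrt\delta,\quad\|\xi\|=1+o(1),\quad\|\Pi\xi\|=o(\sqrt\delta).$$
Weyl's inequality gives claim 1. The matrix $(I-\Pi)W\Lambda W^\top=(I-\Pi)(G-B)$ has norm $\lesssim\varepsilon$. So $\|(I-\Pi)W\|\lesssim\varepsilon$, which gives claim 2.

By (A.2),
$$\varepsilon\sqrt\delta\,\|\alpha_k\|\lesssim\sqrt{\mathcal E(w_k)}.\tag{A.3}$$
Also $\sqrt{L_0}-\sqrt{L_k}\le\|(I-\Pi)G\alpha_k\|\le2\varepsilon\|\alpha_k\|$. Together these give claim 3.

For claim 4, write
$$r_k=\xi-W(\Lambda W^\top\alpha_k-\beta)-(B-\varepsilon)\alpha_k-\varepsilon\alpha_k$$
and apply $\Pi$. The first term is $o(\sqrt\delta)$. The next two are $\lesssim\sqrt{\mathcal E(w_k)}$ by (A.2) and (A.3). Since $\Pi\alpha_k=G^{-1}\Pi(z-r_k)$, the last is $\lesssim\varepsilon(\sqrt\gamma+\sqrt{H_k})$. Now $\varepsilon\sqrt\gamma=o(\sqrt\delta)$, and the term $\varepsilon\sqrt{H_k}$ can be moved to the left. $\square$

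## B Proof of Theorem 3.1

Use the problem of Appendix A with
$$\gamma=\delta=\Gamma^{-(J+4M)},\qquad\varepsilon=C_*/\Gamma,\qquad K=\lceil4/(\nu\varepsilon)\rceil.$$
The constant $C_*$ depends only on $\nu$ and $J$, and is chosen in Step 4. We have $K\asymp\Gamma\to\infty$ and $n\delta=\Gamma^2$, so (A.1) holds. Lemma A.1 gives the claims for ridge and GD. Note also that $n\ge\Gamma^7$ and $\delta\le\Gamma^{-5}$.

*Step 1: the sample head acts as a quadrature rule.* Let $O=W(W^\top W)^{-1/2}$ and $G_0=O\Lambda O^\top+\varepsilon$. With probability tending to one,
$$\|W-O\|+\|G-G_0\|\lesssim\sqrt{K/n}+\varepsilon\sqrt\delta\lesssim K^{-3}.$$
The top eigenpairs of $G_0$ are $(\lambda_j+\varepsilon,Oe_j)$, with gaps $\gtrsim K^{-2}$. By the Weyl and Davis–Kahan inequalities, the top eigenpairs $(s_j,v_j)$ of $G$ satisfy, for suitable signs,
$$|s_j-\lambda_j-\varepsilon|\lesssim K^{-3},\qquad\|v_j-Oe_j\|\lesssim K^{-1}.$$
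Thus $v_j^\top W\beta=\sqrt{\delta/K}+O(\sqrt\delta/K)$. With probability tending to one, we also have
$$\max_{j\le K}|v_j^\top\xi|\lesssim\sqrt{\log(K)/n}=o(\sqrt{\delta/K}).$$
So $(v_j^\top z)^2=(1+o(1))\delta/K$ uniformly in $j\le K$.

Let $p$ have degree less than $K$, and set $f(x)=p(\varepsilon+(3+x)/2)$. Then $p(s_j)=f(x_j')$ with $|x_j'-x_j|\lesssim K^{-3}$. The points $x_j'$ lie in $[-1,1]$, because $1-|x_j|\gtrsim K^{-2}$. Markov's polynomial inequality and Lemma 3.2 give
$$|f(x_j')-f(x_j)|\lesssim K^{-3}\cdot K^2\cdot K^{1/2}\|f\|_*=o(\|f\|_*).$$
Gauss–Chebyshev quadrature gives $K^{-1}\sum_jf(x_j)^2=\|f\|_*^2$. Hence, uniformly over all such $p$,
$$\|\Pi p(G)z\|^2=(1+o(1))\,\delta\,\|f\|_*^2.\tag{B.1}$$
From now on we work on the event where (B.1) and Lemma A.2 hold, and fix any local stepsize sequence.

*Step 2: one step shrinks the head at most polynomially.* Let $i+1<K$. If $\eta_i\le1/5$, then $|1-\eta_is_j|\ge1/2$ for $j\le K$. Otherwise, in the variable $x$ we have $1-\eta_is=-(\eta_i/2)(x-x_0)$ for some real $x_0$, and (B.1) and Lemma 3.2 apply. In both cases,
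$$H_{i+1}\ge c'\varepsilon^4H_i,\tag{B.2}$$
where $c'\in(0,1)$ depends only on $\nu$.

*Step 3: the noise is fitted within $K$ steps.* Locality gives $\nu/3\le\eta_i\le(2-\nu)/s_n$. So $\nu\varepsilon/4\le\eta_is_j\le2-\nu/2$ for $j>K$, and
$$L_{i+1}\le e^{-\nu\varepsilon/2}L_i.$$
If $L_k\le1/4$, then $\mathcal E(w_k)\gtrsim\delta$ by Lemma A.2. Now fix $k$ with $L_k>1/4$. Then $k\le3/(\nu\varepsilon)<K$, and $L_i>1/4$ for all $i\le k$.

*Step 4: a small head forces unstable steps.* For $i\le k$,
$$c_i^{(J)}=\frac{r_i^\top G^{J+1}r_i}{r_i^\top G^Jr_i}\le2\varepsilon+\frac{3^{J+1}H_i}{(\varepsilon/2)^JL_i}.$$
So there is $\theta=\theta(\nu,J)>0$ such that $H_i\le\theta\varepsilon^J$ implies $c_i^{(J)}\le\nu/3$. Call such an index *small*.

Suppose that every index in the memory window of step $l$ is small. Then $\eta_l\ge\min\{3,5/s_1\}\ge2.3$. So $|1-\eta_ls_j|\ge1$ for all $j\le K$, and $H_{l+1}\ge H_l$.

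If all indices up to $k$ are small, this gives $H_k\ge H_0\ge\delta/2$. Otherwise, let $i\le k$ be the last index that is not small. Between $i$ and $k$, only the steps $i,\dots,i+M-1$ can decrease $H$. By (B.2),
$$H_k\ge\theta\varepsilon^J(c'\varepsilon^4)^M\ge\Gamma^{-(J+4M)}=\delta,$$
provided $\theta C_*^J\ge1$ and $c'C_*^4\ge1$. In either case, Lemma A.2 gives $\mathcal E(w_k)\gtrsim\delta$. $\square$

## C Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\chi_k=\|(\hat\Sigma-c_k)g_k\|/\|g_k\|$. This is the standard deviation of the normalized spectral measure of $g_k$. For exact line search, $g_{k+1}\perp g_k$ and $\|g_{k+1}\|=\eta_k\chi_k\|g_k\|$. Therefore
$$\frac{\|g_{k+1}\|^2}{\eta_k}=-g_{k+1}^\top\hat\Sigma g_k=-g_{k+1}^\top(\hat\Sigma-c_{k+1})g_k\le\chi_{k+1}\|g_{k+1}\|\|g_k\|.$$
So $\chi_{k+1}\ge\chi_k$ whenever $\chi_k>0$ (Akaike, 1959).

Take a problem from Appendix A with $\varepsilon=\delta$, and suppose $\chi_0\gtrsim1$. Put $m_j=r_k^\top G^jr_k$. On the event of Lemma A.2,
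$$\chi_0^2m_1\le m_3\le27H_k+4\varepsilon^2m_1.$$
Hence $H_k\gtrsim m_1\gtrsim\delta L_k$ for every $k$. Claims 3 and 4 of that lemma now give $\inf_k\mathcal E(w_k)\gtrsim\delta$.

For the first example, take $K=1$ and $\gamma=\delta$. By Lemma A.2, the normalized spectral measure of $g_0$ tends to mass $3/5$ at $3/2$ and mass $2/5$ at $0$. So $\chi_0\gtrsim1$. Lemma A.1 bounds the risks of ridge and GD.

For the second, take $K=2$, $\gamma=1$ and $\delta=n^{-2/3}$. Then $z^\top G^jz\to\beta^\top\Lambda^j\beta$ for $j=1,2,3$. Since $\lambda_1\ne\lambda_2$, again $\chi_0\gtrsim1$. Apply Proposition 2.1 with $\lambda=n^{-1/2}$. Here $k^*=2$, $\tilde\lambda\asymp n^{-1/2}$ and $\sum_{i>2}\lambda_i^2\le n\delta^3=1/n$, so the bound is $O(1/n)$. The exceptional event is handled as in Lemma A.1. $\square$

*Proof of Theorem 4.2.* Here $G=uu^\top+B$ and $z=u+\xi$, where $u\sim\mathcal N(0,I/n)$, $\xi\sim\mathcal N(0,3I/n)$, $B=YY^\top/2$ and $d=n^2$. For $1\le x\le cn$, with probability at least $1-Ce^{-x}$, each of
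$$\|u\|^2-1,\qquad\|\xi\|^2-3,\qquad u^\top\xi,\qquad\|YY^\top-I\|$$
is $O(\sqrt{x/n})$. Up to errors of this size,
$$Gz=\tfrac32u+\tfrac12\xi,\qquad z^\top Gz=3,\qquad z^\top G^2z=3,\qquad\eta_0=1.$$

The first coordinate of $w_1$ is $\eta_0u^\top z=1+O(\sqrt{x/n})$. The other coordinates contribute $\eta_0^2\|Y^\top z\|^2/(4n)\lesssim1/n$ to the risk. So $\mathcal E(w_1)\lesssim x/n$. Integrating in $x$, and using $\mathcal E(w_0)=1$, gives $R_{\rm LS}\lesssim1/n$.

For either baseline, $\psi_t(\hat\Sigma)$ dominates the projector onto $\ker\hat\Sigma$. The first diagonal entry of that projector is $(1+u^\top B^{-1}u)^{-1}$, which tends to $1/3$ in probability. So the bias is $\gtrsim1$ for every $t$. $\square$

## D Proof of Theorem 4.3

### D.1 A deterministic bound

Let $\rho_k=\sum_{i<k}\eta_i$. Fix $\kappa>0$, and let $\Pi$ now project onto the eigenspaces of $\hat\Sigma$ with eigenvalue at least $\kappa$. Put
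$$m=\|(I-\Pi)h\|^2,\qquad E_k=g_k^\top\hat\Sigma^{-1}\Pi g_k.$$

**Lemma D.1.** For every descent rule and every $T\ge1/\kappa$, there is an index $k$ such that $\rho_k\le3T$, $\eta_i\le2/\kappa$ for all $i<k$, and
$$E_k\le h^\top\hat\Sigma^{-1}e^{-\nu T\hat\Sigma}\Pi h+\frac{15m}{\nu\kappa}.$$

*Proof.* Let $k$ be the first index with $E_k\le2m/(\nu\kappa)$ or $\rho_k\ge T$.

We show by induction that $\eta_i\le2/\kappa$ for $i<k$. If the earlier steps obey this bound, then $\|(I-\Pi)g_i\|^2\le m$. Also $\|\Pi g_i\|^2\ge\kappa E_i>2m/\nu$. Hence $c_i\ge\kappa/(1+\nu/2)$, and $\eta_i\le(2-\nu)/c_i\le2/\kappa$. It follows that $\rho_k\le T+2/\kappa\le3T$.

It remains to bound $E_k$ when $\rho_k\ge T$. Let $\mu_i$ be the spectral measure of $\hat\Sigma^{-1/2}g_i$, so that $d\mu_{i+1}=(1-\eta_is)^2d\mu_i$. Let $\varphi\ge0$ be non-increasing. Chebyshev's association inequality for the measure $s\,d\mu_i$ gives
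$$\int\varphi s^2\,d\mu_i\le c_i\int\varphi s\,d\mu_i.$$
Together with $\eta_ic_i\le2-\nu$, this yields
$$\int\varphi\,d\mu_{i+1}\le\int\varphi\,(1-\nu\eta_is)\,d\mu_i.\tag{D.1}$$

Subtract the part on $s<\kappa$, using $(1-\eta_is)^2\ge1-2\eta_is$ there:
$$\int_{s\ge\kappa}\varphi\,d\mu_{i+1}\le\int_{s\ge\kappa}\varphi\,e^{-\nu\eta_is}\,d\mu_i+2\eta_i\varphi(0)\,m.$$
Take $\varphi(s)=\exp(-\nu(\rho_k-\rho_{i+1})\max\{s,\kappa\})$ and sum over $i<k$. The integrals telescope, giving
$$E_k\le\int_{s\ge\kappa}e^{-\nu\rho_ks}\,d\mu_0+2m\sum_{i<k}\eta_ie^{-\nu\kappa(\rho_k-\rho_{i+1})}.$$
Since $\nu\kappa\eta_i\le2$, the last sum is at most $e^2\int_0^\infty e^{-\nu\kappa u}du=e^2/(\nu\kappa)$. $\square$

### D.2 From the sample to the population

*Reductions.* Put $\delta=D_1(\tau)/n$. If $\tau\lambda_1<1$, or if $\delta$ exceeds a small constant, then $w_0=0$ satisfies the bound. So assume that $\delta$ is small and at least $1/n$.

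We may replace $t$ by $\min\{t,\tau\log(1/\delta)\}$. This increases the first term of the bound by at most the second term plus $b\delta^2$, and it does not increase $D_2(t)$. Now $D_1(t)\le n\delta\log(1/\delta)$, so $D_1(t)^2/n^2\le\delta$.

Set $\kappa=1/(2\tau)$, $T=8t/\nu$ and $\lambda=1/(3T)<\kappa$. Take $k$ from Lemma D.1, and write $\rho=\rho_k\le1/\lambda$. By Proposition 2.2, the event
$$\Omega=\{\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)\}$$
fails with probability at most $e^{-n/C}$. When it fails we use $w_0$, at a cost $\lesssim1/n\le\delta$. On $\Omega$, the same matrix inequality also holds with $\kappa$ in place of $\lambda$.

*Decomposition.* With $p_i(s)=\prod_{l<i}(1-\eta_ls)$, define
$$Q(s)=\begin{cases}(1-p_k(s))/s=\sum_{i<k}\eta_ip_i(s),&s<\kappa,\\ 1/s,&s\ge\kappa,\end{cases}\qquad\psi(s)=1-sQ(s).$$
On $[0,\kappa)$ we have $|p_i|\le1$ and $|1-p_i(s)|\le\rho s$ for $i\le k$. Consequently,
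$$|\psi|\le\mathbf 1_{s<\kappa},\qquad|sQ|\le2,\qquad|Q|\le\frac3{s+\lambda},\qquad\Big|Q-\frac{\rho\lambda}{s+\lambda}\Big|\le\frac{8s}{(s+\lambda)^2}.\tag{D.2}$$
The last bound follows from $|Q-\rho|\le\rho^2s$ for $s\le\lambda$, and from the third bound for $s>\lambda$.

Write $h=\hat\Sigma w^*+\zeta$, so that $\mathbb E[\zeta\zeta^\top\mid X]=\hat\Sigma/n$. Then
$$w_k-w^*=-\hat\Sigma^{-1}\Pi g_k-\psi(\hat\Sigma)w^*+Q(\hat\Sigma)\zeta.\tag{D.3}$$
Split $w^*=w_++w_-$, where $w_+$ keeps the coordinates with $\lambda_i\ge2\kappa$. Define the non-increasing function
$$F(s)=\mathbf 1_{s<\kappa}+e^{-4ts}\mathbf 1_{s\ge\kappa}.$$

*The first two terms.* On $\Omega$, Lemma D.1 gives
$$\|\hat\Sigma^{-1}\Pi g_k\|_\Sigma^2\le4E_k\lesssim h^\top\phi(\hat\Sigma)h,\qquad\phi(s)=\kappa^{-1}\mathbf 1_{s<\kappa}+s^{-1}e^{-8ts}\mathbf 1_{s\ge\kappa}.$$
This function satisfies $s^2\phi\le\kappa F$, $s\phi\le1$ and $\phi\le2/(s+\kappa)$. Also, by (D.2),
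$$\|\psi(\hat\Sigma)w_+\|_\Sigma^2\le4\kappa\,w_+^\top F(\hat\Sigma)w_+,\qquad\|\psi(\hat\Sigma)w_--w_-\|_\Sigma^2\le12\|w_-\|_{\hat\Sigma}^2.$$
So the first two terms of (D.3) have squared $\Sigma$-norm at most a constant times
$$\kappa\,w_+^\top F(\hat\Sigma)w_++\|w_-\|_{\hat\Sigma}^2+\|w_-\|_\Sigma^2+\zeta^\top(\Sigma+\kappa)^{-1}\zeta.$$
The last three summands have total mean $\lesssim\|w_-\|_\Sigma^2+\delta$.

For the first summand, note that $\Omega$ and the law of $X$ are invariant under sign changes of columns. Hence $\mathbb E[\mathbf 1_\Omega F(\hat\Sigma)]$ is diagonal. Let $\omega_i$ be the spectral measure of $e_i$ for $\hat\Sigma$, where $\lambda_i\ge2\kappa$. On $\Omega$,
$$\omega_i([0,\lambda_i/2])\le\frac4{\lambda_i}\int\frac{(s-\lambda_i)^2}{s+\kappa}\,d\omega_i\le\frac8{\lambda_i}\big\|(\Sigma+\kappa)^{-1/2}(\hat\Sigma-\Sigma)e_i\big\|^2.$$
By independence of the observations and bounded fourth moments, the right side has mean $\lesssim D_1(1/\kappa)/n\lesssim\delta$. Thus
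$$\mathbb E[\mathbf 1_\Omega F(\hat\Sigma)_{ii}]\le e^{-2t\lambda_i}+O(\delta).$$
The first summand therefore contributes $\lesssim\|e^{-t\Sigma}w^*\|_\Sigma^2+b\delta$.

*The noise term.* The filter $Q$ depends on the responses. The last bound in (D.2) removes this dependence, since on $\Omega$,
$$\|Q(\hat\Sigma)\zeta\|_\Sigma^2\lesssim\|(\hat\Sigma+\lambda)^{-1}\zeta\|_\Sigma^2+\zeta^\top\hat\Sigma^2(\hat\Sigma+\lambda)^{-3}\zeta.$$
Let $A=(\hat\Sigma+\lambda)^{-1/2}$, $S=A\hat\Sigma A$ and $S'=A\Sigma A$. The right side has conditional mean
$$\frac{\operatorname{tr}(S'S)+\operatorname{tr}(S^3)}n\lesssim\frac{\|S\|_F^2+\|S'\|_F^2}n.$$
On $\Omega$, each of these Frobenius norms is at most twice its value with $A$ replaced by $A_0=(\Sigma+\lambda)^{-1/2}$. Finally, $\|A_0\Sigma A_0\|_F^2\lesssim D_2(t)$ and
$$\mathbb E\|A_0\hat\Sigma A_0\|_F^2\le\|A_0\Sigma A_0\|_F^2+\frac{\mathbb E\|A_0x\|^4}n\lesssim D_2(t)+\frac{D_1(t)^2}n.$$
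So the noise term contributes $\lesssim D_2(t)/n+\delta$. Adding the contributions proves the theorem. $\square$

## E Proof of Lemma 4.4

The lower bounds below are variants of those in Bartlett et al. (2020), Wu et al. (2026) and Kim et al. (2026). We prove them in the form we need. By sign symmetry, $\mathbb E\psi_t(\hat\Sigma)$ is diagonal. The bias–variance decomposition and Jensen's inequality give
$$R(t)\ge\sum_i\lambda_iw_i^{*2}\big(\mathbb E\psi_t(\hat\Sigma)_{ii}\big)^2+\frac1n\sum_i\lambda_i\,\mathbb E\big[\hat\Sigma Q_t(\hat\Sigma)^2\big]_{ii}.\tag{E.1}$$

*Part (a).* Since $\psi_t$ is convex and $\mathbb E\hat\Sigma_{ii}=\lambda_i$, we have $\mathbb E\psi_t(\hat\Sigma)_{ii}\ge\psi_t(\lambda_i)\ge e^{-t\lambda_i}$.

*Part (b).* Let $\lambda=1/u$, so that $Q_t(s)\ge1/(s+\lambda)$. By Cauchy–Schwarz and $\mathbb E\hat\Sigma_{ii}=\lambda_i$,
$$\lambda_i\,\mathbb E[\hat\Sigma(\hat\Sigma+\lambda)^{-2}]_{ii}\ge\big(\mathbb E[\hat\Sigma(\hat\Sigma+\lambda)^{-1}]_{ii}\big)^2=\Big(\frac{\lambda_i}n\,\mathbb EZ_i^\top(G+\lambda)^{-1}Z_i\Big)^2.$$
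Let $v$ be the component of $Z_i$ orthogonal to all $Z_j$ with $j\ne i$ and $\lambda_j>\lambda$. There are at most $n/4$ such columns, so $\mathbb EZ_i^\top v\ge3n/4$. The remaining columns other than $Z_i$ are independent of $v$, and their eigenvalues sum to at most $\lambda n/4$. Hence $\mathbb Ev^\top(G+\lambda)v\lesssim n(\lambda_i+\lambda)$, and
$$\mathbb EZ_i^\top(G+\lambda)^{-1}Z_i\ge\frac{(\mathbb EZ_i^\top v)^2}{\mathbb Ev^\top(G+\lambda)v}\gtrsim\frac n{\lambda_i+\lambda}.$$
Summing over $i$ in (E.1) proves the claim.

*Part (c).* Fix a small constant $\theta$, and let $\ell=\#\{i:u\lambda_i>\theta\}\le D_2(u)/\theta^2$. Choose $c_1$ so that $\ell\le n/\max\{16,c_3\}$. Then
$$\bar\lambda:=\frac1n\sum_{i>\ell}\lambda_i\ge\frac{D_1(u)-\ell}{un}\ge\frac1{16u}\ge\frac{\lambda_{\ell+1}}{16\theta}.$$
Define $\Phi=\sum_i\lambda_iw_i^{*2}\min\{1,\bar\lambda/\lambda_i\}^2$.

We first show $R(t)\gtrsim\Phi$. Let $A_i=\sum_{j\ne i}\lambda_jZ_jZ_j^\top$. Apply Proposition 2.2 to the indices $j>\ell$ with $j\ne i$. For small $\theta$, with probability at least $1/2$, we have both $\lambda_{\min}(A_i)\gtrsim n\bar\lambda$ and $\|Z_i\|^2\le4n$. The matrix $\psi_t(\hat\Sigma)$ dominates the projector onto $\ker\hat\Sigma$. So on this event,
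$$\psi_t(\hat\Sigma)_{ii}\ge\frac1{1+\lambda_iZ_i^\top A_i^{-1}Z_i}\gtrsim\min\{1,\bar\lambda/\lambda_i\}.$$
Now (E.1) gives $R(t)\gtrsim\Phi$.

Next, (D.1) with $\varphi=1$ shows that each step multiplies $g_k^\top\hat\Sigma^{-1}g_k$ by at most $e^{-\nu\eta_ks_{\min}}$. The iterates lie in the row space of $X$, so they converge to the minimum-norm least-squares solution. Apply Proposition 2.1 to this limit, with $\lambda=0$. For small $\theta$ we have $k^*\le\ell$ and
$$\bar\lambda\le\tilde\lambda\le\bar\lambda+\ell\lambda_{k^*+1}/n\le\bar\lambda+\tilde\lambda/16.$$
By the definition of $k^*$, we have $\lambda_i\le\tilde\lambda$ for $i>k^*$, and $\lambda_i\ge\tilde\lambda/c_2$ for $i\le k^*$. So the bias terms in Proposition 2.1 are $\lesssim\Phi$, and the variance term is $\lesssim D_2(u)/n$. Using $w_0$ on the exceptional event,
$$R_{\mathcal A}\lesssim\Phi+D_2(u)/n+e^{-n/c_0}\|w^*\|_\Sigma^2.$$
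If $\ell=0$, the last term is at most $\Phi$. Otherwise $D_2(u)\ge\theta^2$, and the last term is $\lesssim D_2(u)/n$.

*Part (d).* If $t\lambda_1<1$, then (a) gives $R(t)\ge e^{-2}\mathcal E(0)\ge e^{-2}R_{\mathcal A}$. If $D_1(t)>n/4$, choose $u<t$ with $D_1(u)=n/4$. Part (b) gives $R(t)\gtrsim D_2(u)/n$. If $D_2(u)>c_1n$, then $R(t)\gtrsim1\gtrsim R_{\mathcal A}$. Otherwise (c) applies. $\square$
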